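\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Stronger upper bounds for $(b,k)$-hashing\\ with $b>k$ and large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subset of $\{1,\ldots,b\}^n$ is a $(b,k)$-hash code if every $k$ of its words show $k$ different symbols in some coordinate. The $(b,k)$-hashing problem is to find the largest asymptotic rate $R_{(b,k)}$ of such codes.

Fredman and Koml\'os proved that $R_{(b,k)}\leq \pi_{k-1}\log(b-k+2)$, where $\pi_r$ is the probability that $r$ uniform symbols are distinct. Their bound was refined by K\"orner and Marton and by several later authors, among them Della Fiore, Costa and Dalai, who also conjectured a general formula for the refined bound.

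We prove that $R_{(b,k)}\leq \pi_r\log(eb/r)/(k-r)$ for all $1\leq r<k\leq b$. In particular, $\log(b-k+2)$ can be replaced by $\log(eb/(k-1))$. As $k\to\infty$ with $k<b=o(k^2)$, this improves the Fredman--Koml\'os, K\"orner--Marton and Blackburn--Wild bounds, and the conjectured formula, by a factor of at least $\ln 3-o(1)$. The factor tends to infinity if also $b-k\to\infty$. A slightly sharper form improves the tabulated bounds for 22 small pairs, including $(b,k)=(11,10)$. We obtain no improvement for $b=k$.
\end{abstract}

\begin{IEEEkeywords}
perfect hashing, zero-error list decoding, Kraft inequality
\end{IEEEkeywords}

\section{Introduction}

Let $b\geq k\geq 2$ be integers and write $[b]=\{1,\ldots,b\}$. A coordinate \emph{separates} a set of words of $[b]^n$ if no two of them have the same symbol there. A set $\C\subseteq[b]^n$ is a \emph{$(b,k)$-hash code} if each of its $k$-subsets is separated by some coordinate. In computer science, the $n$ coordinates of such a code are known as a perfect hash family on the universe $\C$. In information theory, these are the zero-error codes, under decoding with lists of size $k-1$, for a channel with $b$ inputs in which a set of inputs has a common output exactly when its size is below $k$. See \cite{Elias,FK,KM} for both points of view.

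We are interested in the rate
\begin{equation}
R_{(b,k)}=\limsup_{n\to\infty}\frac1n\log|\C_n|\,,
\end{equation}
where $\C_n$ is a largest $(b,k)$-hash code of length $n$. We use $\log$ for the binary logarithm and $\ln$ for the natural one, and we set
\[
b^{\underline r}=b(b-1)\cdots(b-r+1)\,,\qquad \pi_r=\frac{b^{\underline r}}{b^r}\,.
\]
Random coding \cite{FK,KM} gives
\begin{equation}
R_{(b,k)}\geq\frac{1}{k-1}\log\frac{1}{1-\pi_k}\geq\frac{\pi_k\log e}{k-1}\,.
\label{eq:lower}
\end{equation}
Improvements of this lower bound for $b=k$ can be found in \cite{KM,XY,LS}. The basic upper bound is due to Fredman and Koml\'os \cite{FK},
\begin{equation}
R_{(b,k)}\leq\pi_{k-1}\log(b-k+2)\,.
\label{eq:FK}
\end{equation}
It is the term $j=k-2$ of the bound of K\"orner and Marton \cite{KM},
\begin{equation}
R_{(b,k)}\leq\min_{0\leq j\leq k-2}\pi_{j+1}\log\frac{b-j}{k-j-1}\,.
\label{eq:KM}
\end{equation}
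For large alphabets, a better estimate follows from the work of Blackburn and Wild \cite{BW},
\begin{equation}
R_{(b,k)}\leq\frac{\log b}{k-1}\,.
\label{eq:BW}
\end{equation}

The argument behind \eqref{eq:FK} and \eqref{eq:KM} was refined by Arikan \cite{Arikan}, by Dalai, Guruswami and Radhakrishnan \cite{DGR}, by Guruswami and Riazanov \cite{GR}, by Costa and Dalai \cite{CD}, and by Della Fiore, Costa and Dalai \cite{DCD,DCD2}. The bounds of \cite{DGR,CD,DCD,DCD2} have the form
\begin{equation}
R_{(b,k)}\leq\left(\frac{1}{\log\frac{b}{j-1}}+\frac{2}{M\log\frac{b-j}{k-j-1}}\right)^{-1},
\label{eq:DCD}
\end{equation}
where $2\leq j\leq k-2$ and $M$ is an upper bound on a quadratic form whose value at the uniform distribution is $2\pi_{j+1}$. None of them can therefore be smaller than
\begin{equation}
\min_{2\leq j\leq k-2}\left(\frac{1}{\log\frac{b}{j-1}}+\frac{1}{\pi_{j+1}\log\frac{b-j}{k-j-1}}\right)^{-1},
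\label{eq:conj}
\end{equation}
which was conjectured in \cite{DCD} to bound $R_{(b,k)}$ for all $b\geq k\geq4$. More recent upper bounds concern linear codes \cite{DD} and the case $b=k=3$ \cite{GDLD}. To our knowledge, no published bound for general codes gains a constant factor over \eqref{eq:FK} as $k\to\infty$ with $b=O(k)$.

In this paper we count subsets of codewords instead of single codewords, and we show that
\begin{equation}
R_{(b,k)}\leq\min_{1\leq r\leq k-1}\frac{\pi_r}{k-r}\log\frac{eb}{r}\,.
\label{eq:main}
\end{equation}
The term $r=k-1$ is \eqref{eq:FK} with $\log(eb/(k-1))$ in place of $\log(b-k+2)$. As $k\to\infty$, the gain over \eqref{eq:FK} is thus a factor tending to $\ln(b-k+2)$ if $b-k\geq1$ is fixed, and a factor of order $\log k$ if $b/k$ tends to a constant larger than one. Smaller values of $r$ give a factor of order at least $b/k$ up to $b=\binom k2$. Throughout the range $k<b=o(k^2)$, the bound \eqref{eq:main} is asymptotically below all of \eqref{eq:FK}--\eqref{eq:conj} by at least a constant factor, and by an unbounded one when $b-k\to\infty$.

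Table \ref{tab:small} lists small cases in which a sharper form of \eqref{eq:main}, given in Theorem \ref{th:main}, improves on the values collected in \cite{DCD,DCD2}. It contains every pair with $b>k\geq8$ tabulated there, except $(9,8)$ and $(10,9)$. Table \ref{tab:limit} shows the behaviour for large $k$. Our method gives no improvement for $b=k$ or for the smallest pairs with $b=k+1$. In particular, of the eight values in Theorems 1 and 2 of \cite{DCD}, it lowers only the one for $(11,10)$.

\begin{table}[t]
\def\arraystretch{1.15}
\setlength{\tabcolsep}{3pt}
\caption{Upper bounds on $R_{(b,k)}$, rounded up.}
\label{tab:small}
\centering
\begin{tabular}{cccl|cccl}
$(b,k)$ & $r$ & Theorem \ref{th:main} & Previous & $(b,k)$ & $r$ & Theorem \ref{th:main} & Previous\\
\hline
$(13,7)$ & 5 & \textbf{0.52700} & 0.52902 & $(11,10)$ & 9 & \textbf{0.01302} & 0.01321\\
$(14,7)$ & 5 & \textbf{0.58860} & 0.60538 & $(12,10)$ & 9 & \textbf{0.02599} & 0.02978\\
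$(10,8)$ & 7 & \textbf{0.10563} & 0.10791 & $(13,10)$ & 9 & \textbf{0.04406} & 0.05342\\
$(11,8)$ & 7 & \textbf{0.16133} & 0.16878 & $(14,10)$ & 9 & \textbf{0.06715} & 0.08332\\
$(12,8)$ & 7 & \textbf{0.22471} & 0.23451 & $(12,11)$ & 10 & \textbf{0.00590} & 0.00614$^*$\\
$(13,8)$ & 7 & \textbf{0.29382} & 0.30214 & $(13,11)$ & 10 & \textbf{0.01246} & 0.01476\\
$(14,8)$ & 6 & \textbf{0.34828} & 0.36974 & $(14,11)$ & 10 & \textbf{0.02219} & 0.02815\\
$(11,9)$ & 8 & \textbf{0.05306} & 0.05796 & $(13,12)$ & 11 & \textbf{0.00263} & 0.00276$^*$\\
$(12,9)$ & 8 & \textbf{0.08547} & 0.09730 & $(14,12)$ & 11 & \textbf{0.00586} & 0.00712\\
$(13,9)$ & 8 & \textbf{0.12460} & 0.14332 & $(14,13)$ & 12 & \textbf{0.00116} & 0.00122$^*$\\
$(14,9)$ & 8 & \textbf{0.16947} & 0.19382 & $(15,13)$ & 12 & \textbf{0.00272} & 0.00335\\
\hline
\end{tabular}

\vspace{1mm}
\raggedright
\footnotesize{``Previous'' is the best value in Tables 1 and 3 of \cite{DCD2}, which also cover \cite{KM,Arikan,GR}. Starred values come from the bound of \cite{GR}.}
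\end{table}

\begin{table}[t]
\def\arraystretch{1.15}
\caption{Limit as $k\to\infty$ of the ratio between the term $r=k-1$ of \eqref{eq:main} and the best of \eqref{eq:FK}--\eqref{eq:conj}, rounded up.}
\label{tab:limit}
\centering
\begin{tabular}{c|cccccc}
$b-k$ & 1 & 2 & 3 & 5 & 10 & 100\\
\hline
Ratio & 0.911 & 0.722 & 0.622 & 0.514 & 0.403 & 0.217
\end{tabular}
\end{table}

Section \ref{sec:method} recalls the classical argument and replaces Hansel's lemma with a Kraft-type inequality for subsets of codewords. Section \ref{sec:bounding} turns this inequality into a bound on the rate, which depends on one constant $G$, and states our theorems. Section \ref{sec:comp} estimates $G$ and completes the proofs.

\section{Structure of the Method}
\label{sec:method}

We first recall the proof of \eqref{eq:FK}, using the probabilistic form of Hansel's lemma \cite{Hansel,Nilli}. Fix $k-2$ codewords. In each coordinate that separates them, forbid all but one of the $b-k+2$ symbols they do not use, choosing the allowed one at random. Apart from the fixed words, at most one codeword avoids all the forbidden symbols. A codeword $y$ does so with probability $(b-k+2)^{-t(y)}$, where $t(y)$ is the number of coordinates that separate the set formed by $y$ and the fixed words. These probabilities add up to at most one, and averaging leads to \eqref{eq:FK}.

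The bounds \eqref{eq:DCD} come from choosing the fixed words so that no coordinate of a prefix separates them. The relative length of this prefix is about $R_{(b,k)}/\log\frac{b}{j-1}$. When $b=O(k)$ this is exponentially small in $k$, and so is the relative gain.

Our approach is to fix no codeword at all. A set $X$ of $k-1$ codewords is determined by the list of coordinates that separate it, together with the unordered set of symbols it uses in each of them. Indeed, every other codeword uses a further symbol in one of those coordinates. A typical list has at most about $\pi_{k-1}n$ entries. Each entry is expensive to describe, since its position must now be specified, but the cost is shared among $k-1$ codewords. It comes to about $\log(eb/k)$ bits per entry and per codeword.

Identifying a set of codewords from its coordinatewise unions is the idea behind the counting and entropy bounds for superimposed and separable codes \cite{KS,DPSV}. What is specific here is that the unions are needed only in the few coordinates that separate the set, which preserves the factor $\pi_{k-1}$. To handle sets of fewer than $k-1$ words, we split the coordinates into blocks, as is done for single words in the proof of \eqref{eq:BW} \cite{BW}.

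From now on, fix $r$ with $1\leq r\leq k-1$ and put $m=k-r$. For $X\subseteq\C$, let $X_i=\{x_i:x\in X\}$. Given $I\subseteq[n]$, we call an $r$-subset $X$ of $\C$ \emph{isolated on $I$} if, for every $y\in\C\setminus X$, some coordinate in $I$ separates $X\cup\{y\}$.

\begin{lemma}\label{lem:blocks}
Let $\C$ be a $(b,k)$-hash code with $|\C|\geq k$, and let $I_1,\ldots,I_m$ be a partition of $[n]$, with empty blocks allowed. Then every $r$-subset of $\C$ is isolated on at least one block.
\end{lemma}
\begin{IEEEproof}
Suppose that $X$ is isolated on no block. For each $t\in[m]$, choose $y^{(t)}\in\C\setminus X$ such that no coordinate in $I_t$ separates $X\cup\{y^{(t)}\}$. The set $X\cup\{y^{(1)},\ldots,y^{(m)}\}$ has at most $k$ elements, so it lies in a $k$-subset of $\C$ and is separated by some coordinate $i$. If $I_t$ is the block containing $i$, this contradicts the choice of $y^{(t)}$.
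\end{IEEEproof}

The next lemma takes the place of Hansel's lemma. Let $q\in(0,1]$ be a parameter. For $1\leq d\leq r$, let $\varphi(d)=r^{\underline d}/b^{\underline d}$. This is the probability that a uniformly random $r$-subset of $[b]$ contains $d$ given symbols. Define
\begin{equation}
w(d)=\begin{cases}
1-q+q\,\varphi(d) & \text{if } d<r\,,\\
q\,\varphi(r) & \text{if } d=r\,.
\end{cases}
\label{eq:w}
\end{equation}

\begin{lemma}\label{lem:kraft}
For every $\C\subseteq[b]^n$ and every $I\subseteq[n]$,
\begin{equation}
\sum_{X\text{ isolated on }I}\ \prod_{i\in I}w(|X_i|)\leq1\,.
\label{eq:kraft}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose sets $S_i\subseteq[b]$ independently for $i\in I$. With probability $1-q$ let $S_i=[b]$, and with probability $q$ let $S_i$ be a uniformly random $r$-subset of $[b]$. Say that an $r$-subset $X$ of $\C$ \emph{survives} if, for every $i\in I$,
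\[
X_i\subseteq S_i\,,\quad\text{with equality whenever }|X_i|=r\,.
\]
Since $r<b$, the probability that $X$ survives is $\prod_{i\in I}w(|X_i|)$.

Suppose that two different $r$-subsets $X$ and $X'$ survive, with $X$ isolated on $I$. Take $y\in X'\setminus X$ and a coordinate $i\in I$ that separates $X\cup\{y\}$. Then $|X_i|=r$, so $S_i=X_i$ and $y_i\notin S_i$. This contradicts $y_i\in X'_i\subseteq S_i$. The terms in \eqref{eq:kraft} are therefore probabilities of disjoint events.
\end{IEEEproof}

\section{Bounding the Number of Subsets}
\label{sec:bounding}

We now average Lemma \ref{lem:kraft} over the subsets and over the partition into blocks. Put $c(d)=-\log w(d)$. Since $\varphi$ is positive, decreasing and at most one, we have
\begin{equation}
0\leq c(1)\leq c(2)\leq\cdots\leq c(r)<\infty\,.
\label{eq:monotone}
\end{equation}
For a probability distribution $p$ on $[b]$, let $D$ be the number of different symbols among $r$ independent samples from $p$, and set
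\begin{equation}
\Phi(p)=\E\,c(D)\,,\qquad G=\max_p\Phi(p)\,.
\label{eq:G}
\end{equation}

\begin{lemma}\label{lem:finite}
If $\C$ is a $(b,k)$-hash code of length $n$ with $N\geq k$ words, then
\begin{equation}
\log\binom Nr\leq\frac{N^r}{N^{\underline r}}\cdot\frac{nG}{m}+c(r)\sqrt n+\log m\,.
\label{eq:finite}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given a partition $I_1,\ldots,I_m$ of $[n]$, write $L_t(X)=\sum_{i\in I_t}c(|X_i|)$. Add up the inequalities \eqref{eq:kraft} for the $m$ blocks. By Lemma \ref{lem:blocks}, each $r$-subset appears at least once, so
\[
\sum_{X}2^{-\max_tL_t(X)}\leq m\,,
\]
where the sum is over all $r$-subsets of $\C$. For $X$ uniformly distributed, Jensen's inequality gives
\begin{equation}
\log\binom Nr\leq\log m+\E_X\max_tL_t(X)\,.
\label{eq:jensen}
\end{equation}

This holds for every partition. We average it over the partition obtained by sending each coordinate, independently, to a uniformly random block. For fixed $X$, each $L_t(X)$ then has mean
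\[
\bar L(X)=\frac1m\sum_{i=1}^nc(|X_i|)
\]
and variance at most $n\,c(r)^2/m$. Since
\[
\max_tL_t(X)\leq\bar L(X)+\Big(\sum_{t=1}^m\big(L_t(X)-\bar L(X)\big)^2\Big)^{1/2},
\]
the average of $\max_tL_t(X)$ over the partition is at most $\bar L(X)+c(r)\sqrt n$.

It remains to bound $\E_X\bar L(X)$. Let $f_i$ be the distribution of the $i$-th symbol of a uniformly random codeword. A uniform $r$-subset is obtained by drawing $r$ independent uniform codewords and conditioning on their being distinct, an event of probability $N^{\underline r}/N^r$. As $c\geq0$,
\[
\E_X\,c(|X_i|)\leq\frac{N^r}{N^{\underline r}}\,\Phi(f_i)\leq\frac{N^r}{N^{\underline r}}\,G\,.
\]
Summing over $i$ and substituting in the average of \eqref{eq:jensen} gives \eqref{eq:finite}.
\end{IEEEproof}

Apply Lemma \ref{lem:finite} to the codes $\C_n$, whose sizes $N$ tend to infinity. We have $\log\binom Nr\geq r\log(N/r)$ and $N^r/N^{\underline r}\to1$. Hence, for every choice of $r$ and $q$,
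\begin{equation}
R_{(b,k)}\leq\frac{G}{r(k-r)}\,.
\label{eq:RG}
\end{equation}

Unlike the quadratic form behind \eqref{eq:DCD}, the function $\Phi$ is always maximized by the uniform distribution, so no case analysis is needed. We postpone this computation to the next section and state the results here. Let $h(x)=-x\log x-(1-x)\log(1-x)$, with $h(1)=0$, and let
\[
\gamma_r=1-\frac{r^r-r!}{b^r}\,.
\]

\begin{teo}\label{th:main}
For all integers $1\leq r<k\leq b$,
\begin{align}
R_{(b,k)}&\leq\frac{1}{r(k-r)}\left[\pi_r\log\binom br+\gamma_r\,h\!\left(\frac{\pi_r}{\gamma_r}\right)\right]\label{eq:sharp}\\
&\leq\frac{\pi_r}{k-r}\log\frac{eb}{r}\,.\label{eq:simple}
\end{align}
\end{teo}

The values in Table \ref{tab:small} are evaluations of \eqref{eq:sharp}. For $r=1$, \eqref{eq:sharp} is exactly the Blackburn--Wild bound \eqref{eq:BW}. Taking $k-r$ close to $b/k$ gives a bound that is easy to compare with \eqref{eq:FK}.

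\begin{teo}\label{th:range}
For $3\leq k\leq b\leq\binom k2$,
\begin{equation}
R_{(b,k)}\leq\frac{e(k-1)}{b}\,\pi_{k-1}\log\frac{2eb}{k}\,.
\label{eq:range}
\end{equation}
\end{teo}

For $b>k\geq4$, let $B_{(b,k)}$ be the smallest of the right-hand sides of \eqref{eq:FK}, \eqref{eq:KM}, \eqref{eq:BW} and the expression \eqref{eq:conj}. Recall that every bound \eqref{eq:DCD} is at least $B_{(b,k)}$.

\begin{teo}\label{th:compare}
Let $k\to\infty$ and $b=b(k)>k$.
\begin{itemize}
\item[(a)] If $b=O(k)$, then
\[
R_{(b,k)}\leq(1+o(1))\,\frac{\ln(eb/k)}{\ln(b-k+2)}\,B_{(b,k)}\,.
\]
\item[(b)] If $b/k\to\infty$ and $b=o(k^2)$, then $R_{(b,k)}=o(B_{(b,k)})$.
\end{itemize}
Consequently, whenever $k<b=o(k^2)$,
\[
\limsup_{k\to\infty}\frac{R_{(b,k)}}{B_{(b,k)}}\leq\frac1{\ln3}<0.911\,,
\]
and the ratio tends to zero if in addition $b-k\to\infty$.
\end{teo}

\section{Computation of $G$ and Comparison of the Bounds}
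\label{sec:comp}

The maximum in \eqref{eq:G} is located by a standard smoothing argument, which we include for completeness.

\begin{prop}\label{prop:uniform}
The function $\Phi$ attains its maximum at the uniform distribution.
\end{prop}
\begin{IEEEproof}
The maximizers of $\Phi$ form a compact set. Choose one, $p$, with $\sum_ap_a^2$ minimal, and suppose that, say, $p_1\neq p_2$. Put $\theta=p_1/(p_1+p_2)$. Condition on which of the $r$ samples fall in $\{1,2\}$ and on the values of the others. For fixed $p_1+p_2$, the law of this information does not depend on $\theta$.

Let $t$ samples fall in $\{1,2\}$, and let the others take $d$ different values. If $t\leq1$, then $D=d+t$. If $t\geq2$, then $D=d+1$ with probability $\theta^t+(1-\theta)^t$, and $D=d+2$ otherwise. This probability is smallest at $\theta=1/2$. By \eqref{eq:monotone}, replacing $p_1$ and $p_2$ with their average does not decrease $\Phi$. It strictly decreases $\sum_ap_a^2$, a contradiction.
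\end{IEEEproof}

\begin{prop}\label{prop:G}
The number $q=\pi_r/\gamma_r$ lies in $(0,1]$, and for this choice
\begin{equation}
G\leq\pi_r\log\binom br+\gamma_r\,h(q)\leq\pi_r\log\frac{e\,b^r}{r!}\,.
\label{eq:Gbound}
\end{equation}
\end{prop}
\begin{IEEEproof}
By Proposition \ref{prop:uniform} we may take the samples uniform, so that $\Pr(D=r)=\pi_r$. The expectation $\E\,\varphi(D)$ is the probability that all $r$ samples lie in an independent random $r$-subset, which is $(r/b)^r$. Moreover $\pi_r\varphi(r)=r!/b^r$. Therefore
\begin{equation}
\E\big[(1-\varphi(D))\mathbf 1_{\{D<r\}}\big]=\gamma_r-\pi_r\,.
\label{eq:beta}
\end{equation}

If $r=1$, then $q=1$ and $G=\log b$, so the first inequality in \eqref{eq:Gbound} holds. If $r\geq2$, the left-hand side of \eqref{eq:beta} is positive, so $0<q<1$. For $d<r$, the weighted inequality of arithmetic and geometric means gives
\[
w(d)=(1-\varphi(d))(1-q)+\varphi(d)\geq(1-q)^{1-\varphi(d)}\,.
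\]
Using \eqref{eq:beta} and $w(r)=q/\binom br$, we get
\begin{align*}
G&\leq\pi_r\log\binom br+\pi_r\log\frac1q+(\gamma_r-\pi_r)\log\frac1{1-q}\\
&=\pi_r\log\binom br+\gamma_r\,h(q)\,.
\end{align*}

For the second inequality, $h(q)\leq q\log(e/q)$ and $\gamma_r\leq1$ imply $\gamma_rh(q)\leq\pi_r\log(e/\pi_r)$. It remains to note that $\binom br/\pi_r=b^r/r!$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Inequality \eqref{eq:sharp} follows from \eqref{eq:RG} and Proposition \ref{prop:G}. Since $\ln r!\geq\int_1^r\ln x\,dx=r\ln r-r+1$, we have $e\,b^r/r!\leq(eb/r)^r$. Thus \eqref{eq:simple} follows from the second inequality in \eqref{eq:Gbound}.
\end{IEEEproof}

\begin{rem}
With $r=k-1$, the bound \eqref{eq:sharp} is strictly below \eqref{eq:FK} for all $b>k\geq10$. By \eqref{eq:Gbound}, it suffices that $(b/(b-r+1))^r<r!/e$. For $b\geq r+2$ the left-hand side is at most $a_r=((r+2)/3)^r$. Now $a_9<120000<9!/e$, and $a_{r+1}/a_r\leq\frac e3\frac{(r+2)^2}{r+3}<r+1$ for $r\geq9$, so the claim follows by induction.
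\end{rem}

For the two remaining proofs we write $s=b-k+1$ and use the identity
\begin{equation}
\frac{\pi_{k-\ell}}{\pi_{k-1}}=\prod_{u=1}^{\ell-1}\frac{b}{s+u}\,,\qquad1\leq\ell\leq k-1\,,
\label{eq:ratio}
\end{equation}
in which every factor is at least one.

\begin{IEEEproof}[Proof of Theorem \ref{th:range}]
Let $x=s/(k-1)>0$, so that $x+1=b/(k-1)\leq k/2$. Choose $m=\lfloor x\rfloor+1$ and $r=k-m$. Then $k/2\leq r\leq k-1$. By \eqref{eq:ratio},
\[
\frac{\pi_r}{\pi_{k-1}}\leq\left(\frac bs\right)^{m-1}=\left(\frac{x+1}{x}\right)^{m-1}.
\]
The function $t\mapsto t^{m-1}/(t+1)^m$ is non-increasing for $t\geq m-1$, and $m-1\leq x<m$. Hence
\[
\frac{m\,x^{m-1}}{(x+1)^m}\geq\left(\frac m{m+1}\right)^m>\frac1e\,.
\]
Together these give $\pi_r/m\leq e\,\pi_{k-1}/(x+1)$. Substituting in \eqref{eq:simple} and using $r\geq k/2$ proves \eqref{eq:range}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:compare}]
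Let $F$ and $K$ be the right-hand sides of \eqref{eq:FK} and \eqref{eq:KM}. Since $\log\frac b{j-1}\geq\log\frac bk$ in \eqref{eq:conj}, we have
\begin{equation}
B_{(b,k)}\geq\min\left\{\left(\frac1K+\frac1{\log(b/k)}\right)^{-1},\ \frac{\log b}{k-1}\right\}.
\label{eq:Blower}
\end{equation}
We will also use the estimate
\begin{equation}
\pi_{k-1}\leq\exp\left(-\frac{(k-1)(k-2)}{2b}\right).
\label{eq:birthday}
\end{equation}

(a) Let $b\leq Ak$ for a constant $A$. We first show that $K=(1-o(1))F$. With $\ell=k-1-j$, the terms of \eqref{eq:KM} are
\[
K_\ell=\pi_{k-\ell}\log\left(1+\frac s\ell\right),\qquad1\leq\ell\leq k-1\,,
\]
and $K_1=F$. Since $(1+s/\ell)^\ell\geq1+s$,
\begin{equation}
\frac{K_\ell}F\geq\frac1\ell\cdot\frac{\pi_{k-\ell}}{\pi_{k-1}}\,.
\label{eq:Kl}
\end{equation}
In \eqref{eq:ratio}, each factor with $u\leq k/2-1$ is at least $b/(b-k/2)\geq1+1/(2A)$, and there are at least $\ell/2-1$ such factors. So there is a constant $\ell_0=\ell_0(A)$ with $K_\ell\geq F$ for all $\ell>\ell_0$.

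Now let $2\leq\ell\leq\ell_0$. If $s\leq\sqrt k$, the first factor in \eqref{eq:ratio} exceeds $\ell_0$ for large $k$, and \eqref{eq:Kl} again gives $K_\ell\geq F$. If $s>\sqrt k$, then
\[
K_\ell\geq\pi_{k-1}\big(\log(1+s)-\log\ell_0\big)=(1-o(1))F\,.
\]
Thus $K=(1-o(1))F$.

By \eqref{eq:birthday}, $F$ is exponentially small in $k$, whereas $\log(b/k)$ and $(\log b)/(k-1)$ are both at least $1/k$. Hence \eqref{eq:Blower} and $B_{(b,k)}\leq F$ give $B_{(b,k)}=(1-o(1))F$. The claim now follows from \eqref{eq:simple} with $r=k-1$.

(b) Every term of \eqref{eq:KM} is at least $\pi_{k-1}\log(b/k)$. The first entry of the minimum in \eqref{eq:Blower} is therefore at least $\frac12\pi_{k-1}\log(b/k)$. Theorem \ref{th:range} applies for large $k$ and yields
\[
\frac{R_{(b,k)}}{B_{(b,k)}}=O\left(\frac kb+\frac{k^2}b\,\pi_{k-1}\right).
\]
The first term tends to zero by assumption. The second does so by \eqref{eq:birthday}, because $k^2/b\to\infty$.

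Finally, any subsequence of pairs with $k<b=o(k^2)$ has a further subsequence of one of three types: $b-k$ is constant; $b-k\to\infty$ and $b=O(k)$; or $b/k\to\infty$. In the first case, (a) bounds the upper limit of the ratio by $1/\ln(b-k+2)\leq1/\ln3$. In the other two, the ratio tends to zero by (a) and (b) respectively.
\end{IEEEproof}

For $3\leq k\leq b\leq\binom k2$, Theorem \ref{th:range} and \eqref{eq:lower} determine $R_{(b,k)}$ up to a factor
\[
\frac{e(k-1)^2}{b-k+1}\ln\frac{2eb}k\,.
\]
When $b/k$ tends to a constant larger than one, this factor is $O(k)$, while \eqref{eq:FK} leaves a gap of order $k\log k$. For $b=k$, the term $r=k-1$ of \eqref{eq:main} costs about $\log e$ bits per separating coordinate, against one bit in Hansel's lemma. Whether \eqref{eq:FK} can be improved by a constant factor for $b=k\to\infty$ is not settled here.

\end{document}
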